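\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Yt}{\tilde{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Entanglement can reverse the order of less noisy receivers in a classical broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical broadcast channels whose transmitter and receivers share entanglement. For every $\delta>0$ we construct, on large alphabets, a less noisy sequence of three receivers with the following property. When the first receiver operates one bit below its capacity, entanglement lets the third receive $1-\delta$ bits, while the second cannot exceed $\delta$ bits. Without entanglement the two together cannot exceed $\delta$ bits. Using the same construction with many receivers, we show that entanglement can enlarge the capacity region of a physically degraded channel by an arbitrarily large factor. For binary inputs, in contrast, entanglement leaves unchanged the capacity region of three less noisy receivers, and of every interleavable channel.
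\end{abstract}

\section{Introduction}

A transmitter holds independent uniform messages $M_l\in[1:2^{nR_l}]$, $1\le l\le k$. It wishes to deliver $M_l$ to receiver $Y_l$ in $n$ uses of a discrete memoryless broadcast channel $p(y_1,\dots,y_k|x)$. The channel is classical, but the parties may prepare a quantum state in advance. An \emph{assisted} code is specified by (i) a joint state of finite-dimensional systems $B_0,B_1,\dots,B_k$, (ii) for each message tuple, a measurement of $B_0$ whose outcome is the input $X^n$, and (iii) for each $l$ and each received sequence $y_l^n$, a measurement of $B_l$ whose outcome is the estimate of $M_l$.

Let $\C^*$ be the closure of the set of rate tuples for which assisted codes attain vanishing average error probability. Let $\C\subseteq\C^*$ be the ordinary capacity region, and let $C_l=\max_{p(x)}I(X;Y_l)$.

\begin{definition}[\cite{km}]
We write $Y\succeq Z$, and call $Y$ \emph{less noisy} than $Z$, if $I(U;Y)\ge I(U;Z)$ for every classical random variable $U$ with $U\to X\to(Y,Z)$.
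\end{definition}

When $Y_1\succeq\cdots\succeq Y_k$, superposition coding achieves the tuples satisfying
\begin{equation}
R_l\le I(U_l;Y_l|U_{l+1}),\qquad 1\le l\le k, \label{eq:sc}
\end{equation}
for some Markov chain $U_k\to\cdots\to U_2\to U_1=X$, with $U_{k+1}$ constant. This region equals $\C$ for degraded channels \cite{ber,gal} and for $k=2$ \cite{km}. Wang and Nair \cite{wn} proved the same for $k=3$, and for a class of $k$-receiver channels that they call interleavable.

These theorems give the order an operational meaning. In \eqref{eq:sc}, any rate delivered to one receiver can be delivered instead to a less noisy one, at no cost to the others. We ask whether the region and this meaning survive shared entanglement.

In general neither does. Theorem~\ref{th:main} gives three less noisy receivers in which almost all of one bit released by $Y_1$ can go to $Y_3$, while almost none of it can go to $Y_2$. Theorem~\ref{th:many} shows that, as the number of receivers grows, $\C^*$ is not within any constant factor of $\C$, even for physically degraded channels. Theorem~\ref{th:bin} shows that the capacity theorems of \cite{wn} remain exact when the input is binary.

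Entanglement does not increase the capacity of a classical point-to-point channel \cite{bsst}. It does not enlarge a broadcast capacity region when only the receivers share it \cite{pdb}. It does help on multiple access channels \cite{lals}, and on channels whose state is known causally to the transmitter \cite{yjs}. The latter effect is the closest to our coding scheme, in which the first receiver's symbol acts as a state. An assisted inner bound for broadcast channels appears in \cite{dhl}, and the stronger resource of non-signaling correlations is treated in \cite{ff,yj}. Quantum auxiliary variables are studied in \cite{bg,dim}, and quantum versions of the less noisy order in \cite{hrs,zw1,zw2}. We know of no earlier entanglement gain for a degraded classical broadcast channel, and of no earlier reversal. A reversal needs more than one quantum auxiliary that favors the noisier receiver, because the other receiver must do badly under \emph{every} assisted code.

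Logarithms are binary unless stated otherwise. Entropies of quantum systems are von Neumann entropies, for which we use the chain rule and data processing freely. Put $B=(B_1,\dots,B_k)$, taken after encoding and before decoding. The messages and $B$ are mutually independent, since the choice of a measurement on $B_0$ does not affect the state of $B$. Fano's inequality therefore gives, for any collection $M'$ of messages other than $M_l$,
\begin{equation}
nR_l\le I(M_l;Y_l^n|B,M')+o(n). \label{eq:fano}
\end{equation}

\section{Three-receiver less noisy broadcast channel}

Our principal result is the following.

\begin{theorem}\label{th:main}
For every even $r\ge40$ there is a broadcast channel with finite alphabets such that $X\to Y_1\to(Y_2,Y_3)$ is Markov, $Y_1\succeq Y_2\succeq Y_3$, and the following hold.
\begin{enumerate}
\item $\displaystyle\Big(C_1-1,\ 0,\ 1-\frac{6\log r+3}{r}\Big)\in\C^*$.
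\item Every triple in $\C^*$ has $R_2\le (C_1-R_1+2)/r$.
\item Every triple in $\C$ has $R_2+R_3\le (C_1-R_1+2)/r$.
\end{enumerate}
\end{theorem}

At $R_1=C_1-1$ both upper bounds equal $3/r$, whereas the third rate in Part 1 tends to one. This limit is the best possible. Indeed, $Y_3$ is degraded from $Y_1$, so \eqref{eq:fano} gives
\[
n(R_1+R_3)\le I(M_1,M_3;Y_1^n|B)+o(n)\le nC_1+o(n).
\]
Deleting $Y_2$ leaves a physically degraded two-receiver channel with $\C^*\ne\C$.

\subsection{The channel}

Let $d=2^r$, $b=r^6$ and $G=\mathbb F_2^r$. The input alphabet is $\X=\{\pm1\}^G$, a group of order $2^d$ under coordinatewise multiplication. The words $h_t=((-1)^{t\cdot u})_{u\in G}$, $t\in G$, form a subgroup of order $d$. Let $\Sc$ be the set of its $N=2^{d-r}$ cosets, and let $S$ be the coset containing $X$. We use two component channels.

\emph{The list channel $X\to\Yt_2$.} Form a list $\Lambda=(\Lambda_1,\dots,\Lambda_d)$ by putting $X$ in a uniform position $J$ and filling the other positions with independent uniform words. The output is $(\Lambda,J)$ with probability $1/r$, and $\Lambda$ otherwise.

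\emph{The scrambling channel $X\to\Yt_3$.} Draw a coloring $c:G\to[1:b]$ and signs $\xi\in\{\pm1\}^b$, uniformly and independently. Set $w_u=X_u\,\xi_{c(u)}$. With probability $2/r$, replace $w$ by an independent uniform word. The output is $(c,w)$.

Each use of the broadcast channel is \emph{active} with probability $1/r$, independently of the input, and every receiver sees whether it is. The outputs are
\[
(Y_1,Y_2,Y_3)=\begin{cases}(X,\Yt_2,\Yt_3)&\text{if the use is active,}\\ (S,\mathrm e,\mathrm e)&\text{otherwise,}\end{cases}
\]
where $\mathrm e$ is an erasure. Thus $X\to Y_1\to(Y_2,Y_3)$ is Markov. Since $I(X;Y_1)=H(S)+\frac1rH(X|S)$, we have $C_1=\log N+1$.

The scrambling channel is a variant of the hidden matching problem \cite{bjk}. The Fourier estimate below follows the method of \cite{gkkrw}, and the measurement indexed by cosets is the one used for the Khot--Vishnoi game in \cite{brsw}.

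\subsection{The less noisy ordering}

We use an estimation form of the concavity and $\chi^2$ criteria of \cite{vd,mp}. A version for quantum channels, with $f$ linear in $g$, appears in \cite{zw1}. Our choice of $f$ will be nonlinear in $g$.

\begin{lemma}\label{le:est}
Suppose that for every real function $g(Z)$ there is a real function $f(Y)$ with $\E[f|x]=\E[g|x]$ and $\Var(f|x)\le\Var(g|x)$ for all inputs $x$. Then $Y\succeq Z$.
\end{lemma}

\begin{IEEEproof}
Take a strictly positive input law $p$ and a direction $v$ whose entries sum to zero. Let $p_Y,v_Y$ be their images under the channel. The second derivative of $-H(Y)$ in direction $v$, in nats, is
\[
\sum_y\frac{v_Y(y)^2}{p_Y(y)}=\max_f\sum_x\big(2v(x)\E[f|x]-p(x)\E[f^2|x]\big).
\]
By hypothesis this is at least the corresponding maximum for $Z$. So $H(Y)-H(Z)$ is concave in the input law, and Jensen's inequality gives $I(U;Y)\ge I(U;Z)$.
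\end{IEEEproof}

\begin{lemma}\label{le:ln}
$\Yt_2\succeq\Yt_3$, and hence $Y_2\succeq Y_3$.
\end{lemma}

\begin{IEEEproof}
Fix a nonconstant $g(c,w)$. After an affine change, assume that it has mean zero and variance one when $(c,w)$ is uniform. Put $F(x)=\E_{c,\xi}\,g\big(c,x\cdot(\xi\circ c)\big)$. Conditioning on whether $w$ was replaced gives
\begin{equation}
\E[g|x]=(1-2/r)F(x),\qquad \Var(g|x)\ge 2/r. \label{eq:g}
\end{equation}
We will split $F=F_0+F_1$ so that, with norms taken under the uniform law on $\X$,
\begin{equation}
\|F_0\|_2^2\le\frac1{rd},\qquad \|F_1\|_\infty\le\frac1r. \label{eq:split}
\end{equation}

Expand $g(c,w)=\sum_{A\subseteq G}\hat g_c(A)\prod_{u\in A}w_u$. Call $c$ \emph{even on $A$} if every color occurs an even number of times in $A$. The probability of this event depends only on $j=|A|$ and equals
\[
\pi_j=\E_{c,\xi}\prod_{u\in A}\xi_{c(u)}=\E_\xi\Big(\frac1b\sum_{i=1}^b\xi_i\Big)^{j}.
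\]
So $\pi_j$ vanishes for odd $j$ and is nonincreasing along even $j$. A union bound over the pairings of $A$ gives $\pi_j\le(j/b)^{j/2}$. Hence $\pi_j\le r^{-5j/2}$ for $j\le r$, and $\pi_j\le r^{-5r/2}$ for $j>r$.

The Fourier coefficients of $F$ are $\hat F(A)=\E_c[\hat g_c(A)\mathbf 1\{c\text{ even on }A\}]$. In particular $\hat F(\emptyset)=0$. By Cauchy--Schwarz and Parseval,
\[
\hat F(A)^2\le\pi_{|A|}\,\E_c\,\hat g_c(A)^2,\qquad \sum_A\E_c\,\hat g_c(A)^2=1 .
\]
Let $F'$ be the part of $F$ of degree at most $r$. Then
\[
\|F-F'\|_2^2\le r^{-5r/2}\le r^{-2-r/2}.
\]
The hypercontractive inequality \cite[Ch.~9]{od} states that $\|\varphi\|_q^2\le\sum_A(q-1)^{|A|}\hat\varphi(A)^2$ for $q\ge2$. With $q=r$ it yields
\[
\|F'\|_r^2\le\max_{2\le j\le r}r^{j}r^{-5j/2}=r^{-3}.
\]
Set $F_1=F'\,\mathbf 1\{|F'|\le1/r\}$ and $F_0=F-F_1$. Then
\[
\|F'-F_1\|_2^2\le r^{r-2}\|F'\|_r^r\le r^{-2-r/2}.
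\]
The triangle inequality gives $\|F_0\|_2^2\le4r^{-2-r/2}$. Since $r\ge4$ and $r^{r/2}\ge d$, this proves \eqref{eq:split}.

Now define a function of the list output by
\[
f=\sum_{i=1}^dF_0(\Lambda_i)-(d-1)\E F_0+r\,\mathbf 1\{J\text{ shown}\}F_1(\Lambda_J).
\]
Given $X=x$, it is the sum of $F_0(x)$, of $d-1$ independent centered copies of $F_0$, and of an independent term with mean $F_1(x)$. Hence $\E[f|x]=F(x)$ and
\[
\Var(f|x)\le d\|F_0\|_2^2+rF_1(x)^2\le2/r.
\]
By \eqref{eq:g}, the function $(1-2/r)f$ meets the hypothesis of Lemma~\ref{le:est}. Finally, $I(U;Y_l)=\frac1rI(U;\Yt_l)$ for $l=2,3$.
\end{IEEEproof}

\subsection{Achievability}\label{se:ach}

For $x\in\X$ let $|\psi_x\rangle=d^{-1/2}\sum_ux_u|u\rangle$, and let $D_x$ be the diagonal unitary with diagonal $x$. As $x$ ranges over any one coset, the $\psi_x$ form a real orthonormal basis.

We first describe how to send a symbol $t\in G$ through the scrambling channel while keeping the input in a prescribed coset $s$.
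\begin{itemize}
\item The transmitter and the receiver share $d^{-1/2}\sum_u|u\rangle|u\rangle$.
\item The transmitter measures its half in the basis $\{\psi_x:x\in s\}$. If the outcome is $x'$, the receiver's half is left in the state $\psi_{x'}$. The transmitter sends $X=x'h_t$, which lies in $s$.
\item On seeing $(c,w)$, the receiver applies $D_w$ to its half and discards $w$.
\end{itemize}
If $w$ was not replaced, the receiver now holds $D_{h_t}\psi_{\xi\circ c}$. If it was replaced, the receiver holds the maximally mixed state. Given $c$, its state is therefore
\[
D_{h_t}\Big[\Big(1-\frac2r\Big)\omega_c+\frac2r\cdot\frac Id\Big]D_{h_t},\quad
\omega_c=\E_\xi|\psi_{\xi\circ c}\rangle\langle\psi_{\xi\circ c}| .
\]
This defines a channel from $t$ to quantum states that does not depend on $s$.

The vectors $\psi_{\xi\circ c}$ are constant on color classes, so $\omega_c$ has rank at most $b$. Each output state thus has entropy at most $1+\log b+\frac2r\log d=3+6\log r$. Averaging over a uniform $t$ removes the off-diagonal entries and leaves $I/d$. The Holevo information of the channel is consequently at least
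\begin{equation}
\chi_r:=r-6\log r-3. \label{eq:chi}
\end{equation}

On the broadcast channel, identify $M_1$ with a sequence $s^n\in\Sc^n$ and run this procedure in every use, with a fresh entangled pair. Receiver 1 learns $s^n$ without error, so $R_1=\log N=C_1-1$. Whatever $s^n$ is, receiver 3 sees the same memoryless channel from $t$, erased with probability $1-1/r$. Every rate below the Holevo information of such a channel is achievable \cite{hol,sw}, so $R_3=\chi_r/r$ can be approached. This proves Part 1.

\subsection{Converse}

The main step is to show that the list is nearly useless to any system that is nearly independent of the coset. The argument adapts the proof of the convex-split lemma \cite{adj}.

\begin{lemma}\label{le:list}
Let $X$ have any law on $\X$, let $U$ be a quantum system correlated with $X$, and put $\Delta=\log N-H(S|U)$. Then $I(U;\Yt_2)\le\Delta+2$.
\end{lemma}

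\begin{IEEEproof}
Write the joint state as $2^{-d}\sum_x|x\rangle\langle x|\otimes\rho_x$. By continuity we may assume that every $\rho_x$ is positive definite. Let $\rho=2^{-d}\sum_x\rho_x$ be the state of $U$, and let $\rho_s=\frac1d\sum_{x\in s}\rho_x$. With $\nu_S$ the uniform law on $\Sc$,
\[
\Delta=D(\rho_{SU}\|\nu_S\otimes\rho)=\frac1N\sum_s\tr\rho_s(\log\rho_s-\log\rho).
\]
Let $x_1,\dots,x_d$ be independent and uniform, and put $\bar\rho=\frac1d\sum_i\rho_{x_i}$. The block of the state of $(\Lambda,U)$ indexed by this list is $2^{-d^2}\bar\rho$. Mutual information is at most the relative entropy to any product state, so
\begin{align*}
I(U;\Lambda)&\le\E\tr\bar\rho\,(\log\bar\rho-\log\rho)\\
&\stackrel{(a)}{=}\E\tr\rho_{x_1}(\log\bar\rho-\log\rho)\\
&\stackrel{(b)}{\le}\E\tr\rho_{x_1}\big(\log(\tfrac1d\rho_{x_1}+\tfrac{d-1}d\rho)-\log\rho\big)\\
&\stackrel{(c)}{\le}\frac1N\sum_s\tr\rho_s\big(\log(\rho_s+\rho)-\log\rho\big)\\
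&=\Delta+1-D\big(\rho_{SU}\,\big\|\,\tfrac12\rho_{SU}+\tfrac12\nu_S\otimes\rho\big)\\
&\le\Delta+1 .
\end{align*}
Here $(a)$ holds by symmetry. Step $(b)$ is operator concavity of the logarithm, applied to the average over $x_2,\dots,x_d$. Step $(c)$ is operator monotonicity, together with $\frac1d\rho_x\le\rho_s$ for $x\in s$.

When the position is shown,
\[
I(U;\Lambda,J)=I(U;X)\le I(U;S)+H(X|S)\le\Delta+r.
\]
Hence $I(U;\Yt_2)\le\frac1r(\Delta+r)+(1-\frac1r)(\Delta+1)\le\Delta+2$.
\end{IEEEproof}

Given a reliable sequence of assisted codes, put $U_i=(B,M_2,Y_1^{i-1})$ and $\Delta_i=\log N-H(S_i|U_i)$. By \eqref{eq:fano},
\begin{align*}
nR_1&\le\sum_iI(X_i;Y_{1,i}|U_i)+o(n)\\
&=\sum_i\Big[H(S_i|U_i)+\frac1rH(X_i|S_i,U_i)\Big]+o(n)\\
&\le nC_1-\sum_i\Delta_i+o(n).
\end{align*}
Since $Y_2^{i-1}$ is generated from $Y_1^{i-1}$ by independent noise,
\begin{align*}
nR_2&\le\sum_iI(B,M_2,Y_2^{i-1};Y_{2,i})+o(n)\\
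&\le\sum_iI(U_i;Y_{2,i})+o(n)\\
&\le\frac1r\sum_i(\Delta_i+2)+o(n),
\end{align*}
where the last step is Lemma~\ref{le:list}. Eliminating $\sum_i\Delta_i$ proves Part 2.

For Part 3, a triple in $\C$ satisfies \eqref{eq:sc} by \cite{wn}. As $Y_2\succeq Y_3$, it has $R_2+R_3\le I(U_2;Y_2)$ and $R_1\le I(X;Y_1|U_2)$. So $(R_1,R_2+R_3,0)\in\C\subseteq\C^*$, and Part 2 applies. Theorem~\ref{th:main} is proved. \hfill$\blacksquare$

\begin{remark}
No such reversal can occur when $Y_3$ is a degraded version of $Y_2$. In that case one may hand $B_3$ to receiver 2, which then simulates $Y_3^n$ and decodes both messages.
\end{remark}

The gain in Theorem~\ref{th:main} is a single bit on a channel with $C_1=2^r-r+1$, so it concerns only a small corner of the region. We next use the same components to obtain a gain on the scale of the whole region.

\section{The $k$-receiver degraded broadcast channel}

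Every tuple in $\C^*$ has $R_l\le C_l$, so time division gives $\C^*\subseteq k\,\C$. No factor independent of $k$ will do.

\begin{theorem}\label{th:many}
For every $K\ge1$ there are a number $k$ and a physically degraded $k$-receiver broadcast channel, with finite alphabets, such that $\C^*\not\subseteq K\,\C$.
\end{theorem}

\begin{IEEEproof}
Keep the notation of the previous section, and choose a representative $x_s$ of each coset $s$. Let $k=3N$ and $\epsilon=1/(d+1)$.

\emph{The channel.} The input is $(A_1,\dots,A_k)$, with alphabets defined recursively. Write $A_{<l}=(A_1,\dots,A_{l-1})$, which is constant for $l=1$, and $A_{\le l}=(A_{<l},A_l)$. Let $\Phi_l$ be the set of all maps from the alphabet of $A_{<l}$ to $\Sc$. Then $A_l$ ranges over all maps from $\Phi_l$ to $G$.

Component $l$ of the channel draws $\phi\in\Phi_l$ uniformly and feeds the word $x_{\phi(A_{<l})}h_{A_l(\phi)}$ to the scrambling channel. Its output is $Z_l=(\phi,\Yt_3)$. Let $Z_l'$ equal $Z_l$ with probability $\epsilon^l$, and an erasure otherwise. The components use independent randomness. Set $Y_l=(Z_l',\dots,Z_k')$, so that the channel is physically degraded.

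\emph{Assisted rates.} In each use, the transmitter shares with receiver $l$ one entangled pair for every $\phi\in\Phi_l$. It determines $A_1,A_2,\dots$ in order. To send $t_l\in G$, it runs the procedure of Section~\ref{se:ach} once for each $\phi$, with symbol $t_l$ and coset $\phi(A_{<l})$. It lets $A_l(\phi)$ specify the resulting word. Receiver $l$ uses the pair indexed by the $\phi$ that it sees. The channel induced by the procedure does not depend on the coset, so by \eqref{eq:chi} the tuple $R_l=\epsilon^l\chi_r$ lies in $\C^*$.

\emph{Unassisted rates.} We show that every tuple in $\C$ satisfies
\begin{equation}
\sum_{l=1}^k\epsilon^{-l}R_l\le7k. \label{eq:goal}
\end{equation}
The theorem then follows on choosing $r$ with $\chi_r>7K$.

Take auxiliaries as in \eqref{eq:sc}. We may assume that $U_l$ includes $U_{l+1}$. In the chain rule for $I(U_l;Y_l|U_{l+1})$, each $Z_j'$ with $j>l$ contributes at most $\epsilon^jd$, and these terms sum to at most $\epsilon^l$. Hence
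\begin{equation}
\epsilon^{-l}R_l\le I(U_l;Z_l|U_{l+1})+1. \label{eq:one}
\end{equation}

Fix $l$. Let $p$ and $\bar p$ be the conditional laws of $A_{\le l}$ given $U_l$ and given $U_{l+1}$, so that $\E[p|U_{l+1}]=\bar p$. Let $p'$ be the conditional law of $A_{<l}$ given $U_l$. With Euclidean norms, put
\begin{align*}
\beta_l&=\E\|p'\|^2-\E\|\bar p\|^2\\
&=\E\big[\|p'\|^2-\|p\|^2\big]+\E\|p-\bar p\|^2 .
\end{align*}
Both terms in the second line are nonnegative. The law $\bar p$ at level $l$ is the law $p'$ at level $l+1$, so the sum telescopes and $\sum_l\beta_l\le1$.

Call a value $a$ \emph{heavy} if $\bar p(a)\ge1/N$, and \emph{light} otherwise. Let $L=A_{\le l}$ if this value is heavy, and $L=*$ otherwise. Then
\begin{align}
I(U_l;Z_l|U_{l+1})\le{}& I(U_l;L|U_{l+1})\notag\\
&+I(U_l;Z_l|L,U_{l+1}). \label{eq:two}
\end{align}
Let $\mu$ and $\bar\mu$ be the total light masses of $p$ and $\bar p$. Using $y\ln(y/z)\le(y-z)^2/z+(y-z)$ on the heavy values, and $\E[\mu\log(\mu/\bar\mu)]\le\E[-\bar\mu\log\bar\mu]\le1$, we get
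\begin{align}
I(U_l;L|U_{l+1})&=\E\Big[\sum_{a\text{ heavy}}p(a)\log\frac{p(a)}{\bar p(a)}+\mu\log\frac\mu{\bar\mu}\Big]\notag\\
&\le2N\beta_l+1. \label{eq:three}
\end{align}

Only the event $L=*$ contributes to the last term of \eqref{eq:two}. Let $q$ be the conditional law of $A_{<l}$ given $U_l$ and $L=*$, and let $q_\phi$ be its image under $\phi$. For any classical $U$ and any input law, Lemmas~\ref{le:ln} and~\ref{le:list} give $I(U;\Yt_3)\le2+\log N-H(S|U)$. Applying this conditionally on $U_{l+1}$, $\phi$ and $L=*$,
\[
I(U_l;Z_l|L,U_{l+1})\le2+\E\big[\mu\,(\log N-H(q_\phi))\big].
\]
A uniform map has $\E_\phi\|q_\phi\|^2\le\|q\|^2+1/N$. Since $H(q_\phi)\ge-\log\|q_\phi\|^2$, it follows that
\[
\log N-\E_\phi H(q_\phi)\le\log(1+N\|q\|^2)\le2\sqrt N\|q\|.
\]
Now $\|\mu q\|^2$ is the sum of $p(a)p(a')$ over light pairs that agree in their first $l-1$ coordinates. The pairs with $a\ne a'$ contribute at most $\|p'\|^2-\|p\|^2$. The pairs with $a=a'$ contribute, in expectation,
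\[
\E\sum_{a\text{ light}}\big[\bar p(a)^2+(p(a)-\bar p(a))^2\big]\le\frac1N+\E\|p-\bar p\|^2.
\]
Thus $\E\|\mu q\|^2\le1/N+\beta_l$, and
\begin{equation}
I(U_l;Z_l|L,U_{l+1})\le2+2\sqrt{1+N\beta_l}\le4+N\beta_l. \label{eq:four}
\end{equation}
Together, \eqref{eq:one}--\eqref{eq:four} give $\epsilon^{-l}R_l\le6+3N\beta_l$. Summing over $l$ gives $6k+3N=7k$, which is \eqref{eq:goal}.
\end{IEEEproof}

The alphabets and the number of receivers used above are enormous. A modest gain already occurs with two receivers and six inputs.

\begin{proposition}\label{pr:six}
Let $e_0,e_1,e_2$ be unit vectors in the plane at angles of $120^\circ$. Let $X=(S,A)\in\{0,1,2\}\times\{\pm1\}$, let $Y_2\in\{0,1,2\}$ have
\[
p(y|s,a)=\tfrac13\big(1+\theta a\langle e_s,e_y\rangle\big),
\]
and let $Y_1=(S,Y_2)$. Fix $R_1=\log3$. As $\theta\downarrow0$, unassisted codes have $R_2\le(\frac49+O(\theta))C_2$, while assisted codes achieve $R_2=(\frac12-O(\theta))C_2$.
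\end{proposition}

\begin{IEEEproof}
We use nats. If an input law has $\E[Ae_S]=m$, the relative entropy of its output $Y_2$ to the uniform law is $\theta^2\|m\|^2/4+O(\theta^3)$. In particular $C_2=\theta^2/4+O(\theta^3)$.

In \eqref{eq:sc} we have $R_1\le H(S|U_2)+C_2$. By Pinsker's inequality, the law of $S$ given $U_2$ is on average within $O(\theta)$ of uniform. Since $\|\frac13\sum_s\alpha_se_s\|\le\frac23$ whenever all $|\alpha_s|\le1$, we get $I(U_2;Y_2)\le\frac49\cdot\frac{\theta^2}4+O(\theta^3)$.

For the assisted scheme, share $(|00\rangle+|11\rangle)/\sqrt2$ and regard the $e_s$ as directions in the real plane of the Bloch sphere. To send $t\in\{\pm1\}$, measure along $e_s$ and let $A$ be $t$ times the outcome. On seeing $y$, receiver 2 measures along $e_y$ and obtains $z\in\{\pm1\}$. Then
\[
p(y,z|s,t)=\tfrac16\big(1+\theta tz\langle e_s,e_y\rangle^2\big).
\]
Take $M_1=S^n$ uniform. The channel from $t$ to $z$ is then memoryless and binary symmetric with $\E[tz]=\theta/2$. Its capacity is $\theta^2/8+O(\theta^4)$.
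\end{IEEEproof}

\section{The binary input interleavable broadcast channel}

\begin{definition}[\cite{wn}]
A broadcast channel is \emph{interleavable} if one can adjoin virtual receivers, forming a Markov chain $X\to V_1\to\cdots\to V_{k-1}$, such that $Y_l\succeq V_l\succeq Y_{l+1}$ for all $l<k$.
\end{definition}

Degraded channels are interleavable, with $V_l=Y_{l+1}$. So are all less noisy sequences of at most three receivers, with every $V_l$ equal to $Y_2$.

\begin{theorem}\label{th:bin}
For every interleavable broadcast channel with a binary input, $\C^*=\C$, and both are given by \eqref{eq:sc}.
\end{theorem}

The proof uses Frenkel's integral formula \cite{fr}, in the form given in \cite{ht}. For states $\rho$ and $\sigma$, in nats,
\begin{equation}
D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\Big]d\gamma, \label{eq:fr}
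\end{equation}
where the subscript $+$ denotes the positive part. It lets us replace a quantum system by a classical posterior probability. Write $\eta_Y(p)$ for the entropy of $Y$ when $\Pr(X=1)=p$, and $\le_{\rm cx}$ for the convex order.

\begin{lemma}\label{le:cl}
To each quantum system $Q$ correlated with $X\in\{0,1\}$ one can assign the law of a random variable $P_Q\in[0,1]$, with mean $\Pr(X=1)$, such that:
\begin{enumerate}
\item $H(Y|Q)=\E\,\eta_Y(P_Q)$ for every channel $X\to Y$;
\item $P_{Q'}\le_{\rm cx}P_Q$ whenever $Q'$ is the output of a quantum channel applied to $Q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write the joint state as $\sum_x|x\rangle\langle x|\otimes\sigma_x$, and put $\sigma=\sigma_0+\sigma_1$. The function $t\mapsto\tr(\sigma_1-t\sigma)_+$ is a maximum of affine functions, so it is convex. It equals $\Pr(X=1)-t$ for $t\le0$ and vanishes for $t\ge1$. It is therefore equal to $\E(P_Q-t)_+$ for a unique law on $[0,1]$, which has the stated mean. A quantum channel cannot increase the trace of a positive part, and this gives Part 2.

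By scaling and the identity $z_+=z+(-z)_+$,
\[
\tr(\alpha\sigma_1+\beta\sigma)_+=\E(\alpha P_Q+\beta)_+\quad\text{for all real }\alpha,\beta.
\]
Given $Y=y$, the state of $Q$ is $\rho_y=(p(y|0)\sigma_0+p(y|1)\sigma_1)/p(y)$. Put $\ell_y=(p(y|0)(1-P_Q)+p(y|1)P_Q)/p(y)$. Then \eqref{eq:fr} gives
\begin{align*}
D(\rho_y\|\sigma)&=\E\int_1^\infty\Big[\frac{(\ell_y-\gamma)_+}\gamma+\frac{(1-\gamma\ell_y)_+}{\gamma^2}\Big]d\gamma\\
&=\E[\ell_y\ln\ell_y-\ell_y+1]=\E[\ell_y\ln\ell_y].
\end{align*}
Averaging over $y$ yields $I(Q;Y)=H(Y)-\E\,\eta_Y(P_Q)$, which is Part 1.
\end{IEEEproof}

The information inequality of \cite{wn} now extends to quantum conditioning.

\begin{lemma}\label{le:flip}
Let the input be binary and $Y\succeq Z$. Let $Q$ be a quantum system correlated with $X^n$, and suppose that the channel noise is independent of $(Q,X^n)$. Then for any channel output $T$ at time $i$,
\[
H(T|Q,Y^{i-1})\le H(T|Q,Z^{i-1}).
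\]
\end{lemma}

\begin{IEEEproof}
Taking $U$ binary in the definition of $\succeq$ shows that $\eta_Y-\eta_Z$ is concave. For $j<i$ put $Q_j=(Q,Z^{j-1},Y_{j+1}^{i-1})$. Apply Lemma~\ref{le:cl}, with input $X_j$, to the system $(T,Q_j)$ and its subsystem $Q_j$. The convex order gives $I(T;Y_j|Q_j)\ge I(T;Z_j|Q_j)$. So replacing $Y_j$ by $Z_j$ does not decrease the conditional entropy of $T$. As in \cite{wn}, make this replacement for $j=1,\dots,i-1$ in turn.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bin}]
Only the converse is needed. For $2\le l\le k$, let $P_{l,i}$ be the variable that Lemma~\ref{le:cl} assigns to the system $(B,M_l^k,V_{l-1}^{i-1})$ and the input $X_i$. Here $M_l^k=(M_l,\dots,M_k)$. Put $P_{1,i}=X_i$ and $P_{k+1,i}=\E X_i$. By \eqref{eq:fano},
\begin{align*}
nR_l&\le\sum_i\big[H(Y_{l,i}|B,M_{l+1}^k,Y_l^{i-1})\\
&\qquad\quad-H(Y_{l,i}|B,M_l^k,Y_l^{i-1})\big]+o(n)\\
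&\le\sum_i\big[\E\,\eta_{Y_l}(P_{l+1,i})-\E\,\eta_{Y_l}(P_{l,i})\big]+o(n).
\end{align*}
The second step applies Lemma~\ref{le:flip} with $Y_l\succeq V_l$ to the first entropy, and with $V_{l-1}\succeq Y_l$ to the second. For $l=k$ the first entropy is simply bounded above by $H(Y_{k,i})$. For $l=1$ the second is bounded below by $H(Y_{1,i}|X_i)$.

Fix $i$. For $2\le l<k$, the system at level $l+1$ arises from the one at level $l$ by discarding $M_l$ and degrading the virtual outputs. Hence
\[
P_{k+1,i}\le_{\rm cx}P_{k,i}\le_{\rm cx}\cdots\le_{\rm cx}P_{1,i}.
\]
By Strassen's theorem \cite{st}, laws that increase in the convex order are the marginals of a martingale. Take such a martingale and let $X=P_{1,i}$. For $l\ge2$, let $U_l$ consist of $P_{l,i},\dots,P_{k,i}$, each rounded down to a multiple of $1/m$. Then $U_k\to\cdots\to U_2\to X$ is Markov, and $\Pr(X=1|U_l)$ is within $1/m$ of $P_{l,i}$. As $m\to\infty$, the quantity $I(U_l;Y_l|U_{l+1})$ tends to the $i$th summand above, for every $l$.

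So each vector of summands lies in the closed convex set $\C$, and so does their average over $i$. Letting $n\to\infty$ gives $\C^*\subseteq\C$.
\end{IEEEproof}

\begin{remark}
For degraded channels, Theorem~\ref{th:bin} excludes a gain with two input letters, and Proposition~\ref{pr:six} gives one with six. We have not determined the smallest alphabet that admits a gain.
\end{remark}

\section{Conclusion}

With shared entanglement, superposition coding can lose an arbitrarily large factor on physically degraded classical channels with many receivers. Among three less noisy receivers, the last can make far better use than the second of the rate released by the first. With a binary input, the three-receiver and interleavable capacity regions of Wang and Nair are unaffected.

We have not characterized $\C^*$ for general alphabets, and our results do not address the unassisted problem for general less noisy sequences with $k\ge4$. We also leave open whether entanglement can raise the sum rate of a less noisy sequence above $C_1$.

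\end{document}
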